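# Action-Gap-Weighted Approximation: The Optimal Size of Decision Trees and Prototype Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision rule that must be stored, inspected or evaluated quickly is usually made constant on a small number of cells. Under the standard assumptions of nonparametric classification (smoothness $\beta$, margin exponent $\zeta$, dimension $d$), existing bounds on the excess risk of such rules stop improving at $\beta=1$, as they must in regression. We determine the exact order of the worst-case excess risk of the best decision tree with $N$ leaves. It is $N^{-r}$ with $r=\min\{(1+\zeta)\beta/(d-\zeta\beta)_+,\ 2/(d-1)\}$, apart from a logarithmic factor on one critical curve, which we also determine. The analysis rests on the action-gap-weighted loss of classification-based policy iteration: if a smooth problem has a long decision boundary, most of that boundary is cheap to misplace. Projecting a regression estimate onto trees with this loss is minimax optimal jointly in the sample size and the number of leaves when $\zeta\beta\le d$. We also obtain the optimal number of prototypes for a nearest-neighbour rule in a range that includes all $\beta\le1$, and show that the plain histogram classifier is minimax optimal up to $\beta=2$ when no margin condition is imposed.

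## I. Introduction

We consider the problem of making near-optimal decisions with a rule that is constant on each of $N$ cells. Decision trees, histograms, nearest-prototype classifiers and look-up-table controllers all have this form. The number $N$ measures their memory and how hard they are to read, so one would like to know how the loss of the best such rule decreases with $N$.

Without a limit on $N$, the statistical problem is well understood. If the regression function has smoothness $\beta$ and satisfies a margin condition with exponent $\zeta$, local polynomial classifiers attain the excess risk $n^{-(1+\zeta)\beta/(2\beta+d)}$ from $n$ samples [1]. For piecewise constant rules, the available analyses first approximate the regression function and then convert its error into an excess risk [2], [3]. This gives
$$O\big(N^{-(1+\zeta)\min\{\beta,1\}/d}\big).\tag{1}$$
Smoothness beyond Lipschitz does not help in (1), and trees with an additional hyperplane in each leaf were introduced to obtain higher-order rates [3]. For prototype rules with $\beta\le1$, about $n^{d/(2\beta+d)}$ prototypes are known to preserve the minimax rate [4]–[6]. To our knowledge, the optimal size has not been determined for either kind of rule.

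Our starting point is Classification-based Approximate Policy Iteration (CAPI), due to Farahmand, Precup, Barreto and Ghavamzadeh [7]. CAPI estimates a value function with a flexible method and then projects the greedy policy onto a simple class, weighting each mistake by the action-gap. The simple class never has to approximate the value function, and the mistakes that are hardest to avoid receive the least weight. In [7] this controls the effect of estimation error, under an assumption on the distribution of the gap [8]. We apply the same idea to the error caused by using few cells. There it helps even without a gap assumption.

The main contribution is the exact order of the loss of the best axis-parallel tree with $N$ leaves, for all $\beta$, all $d\ge2$ and every nontrivial $\zeta$. It improves the exponent in (1) whenever $\beta>1$ or $\zeta>0$. For example, with $d=2$, $\beta=4$ and no margin condition, (1) gives $N^{-1/2}$, while the true order is $N^{-2}$. Below a critical smoothness, the same order is optimal for prototype rules and for all partitions into convex cells.

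We then show that the weighted projection attains these orders from data. The geometric estimate behind the main theorem also extends the range in which ordinary majority-vote histograms and trees are minimax optimal, and it gives new rates for discretized policies in Markov Decision Processes (MDPs).

## II. Background and Notation

### A. Decisions and Their Loss

Let $\mathcal X=[0,1]^d$ with $d\ge2$, and write $|S|$ for Lebesgue measure. A state $X\sim\nu$ has a label $Y\in\{-1,1\}$, and $g(x)=\mathbb E[Y\mid X=x]$. A *policy* (or classifier) is a measurable map $\pi:\mathcal X\to\{-1,1\}$. If a correct label earns reward one, the values of the two actions at $x$ differ by $|g(x)|$, which is the *action-gap*. The excess risk of $\pi$ is the action-gap-weighted loss
$$L(\pi)=\int_{\mathcal X}|g(x)|\,\mathbb I\{\pi(x)g(x)<0\}\,d\nu(x).$$
The best constant action on a cell $S$ contributes
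$$\ell(S)=\min\Big\{\int_S g_+\,d\nu,\ \int_S g_-\,d\nu\Big\}=\frac12\Big(\int_S|g|\,d\nu-\Big|\int_Sg\,d\nu\Big|\Big).$$

### B. Regularity of the Problem

Fix $\beta>0$ and let $k=\lceil\beta\rceil-1$.

**Assumption A1 (Smoothness).** The function $g$ extends to $\mathbb R^d$ with partial derivatives of order at most $k$ bounded by $H$. Those of order $k$ are $(\beta-k)$-Hölder with constant $H$.

**Assumption A2 (Density).** The density of $\nu$ on $\mathcal X$ lies in $[1/b,b]$.

**Assumption A3 (Action-Gap).** For all $t>0$, $\nu\{|g|\le t\}\le c_gt^\zeta$.

Assumption A3 is the margin condition of [9]. Unlike the version in [1], [7], it counts states where the gap is zero. It imposes nothing when $\zeta=0$ and $c_g\ge1$.

If $g$ changes sign, a family of parallel segments of positive measure crosses its zero set, so $|\{|g|\le t\}|\ge ct^{\max\{1,1/\beta\}}$ for small $t$. For larger values of $\zeta$, a constant policy is therefore optimal. We assume throughout that
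$$0\le\zeta\le\max\{1,1/\beta\}.$$

Let $\mathcal P$ be the set of problems satisfying A1–A3. Constants $c,C>0$, and those implicit in $\asymp$, depend only on $(d,\beta,\zeta,H,b,c_g)$. In lower bounds we take $c_g$ larger than a constant depending on $(d,\beta,\zeta,H)$.

### C. Policy Spaces

We use three spaces.

- $\Pi_N^{\rm tree}$ consists of binary trees with axis-parallel splits, at most $N$ leaves and one action per leaf.
- $\Pi_N^{\rm NN}$ consists of the rules that return the label of the nearest of at most $N$ labelled points of $\mathcal X$.
- $\Pi_N^{\rm conv}$ consists of all policies that are constant on the cells of a partition into at most $N$ convex sets, up to null sets. It contains the first two spaces, and also trees with oblique splits.

## III. The Weighted Projection Framework

The algorithm takes a policy space $\Pi$ and $n$ i.i.d. labelled samples. It is one policy improvement step of CAPI [7].

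> **Algorithm** WeightedProjection$(\Pi)$
>
> **Input:** samples $(X_i,Y_i)_{i=1}^n$
>
> 1. Compute the local polynomial estimate $\hat g$ of [1], with bandwidth $n^{-1/(2\beta+d)}$.
> 2. Define $\hat L(\pi)=\int_{\mathcal X}|\hat g(x)|\,\mathbb I\{\pi(x)\hat g(x)<0\}\,dx$.
> 3. Return a measurably chosen $\hat\pi\in\Pi$ with $\hat L(\hat\pi)\le\inf_{\pi\in\Pi}\hat L(\pi)+1/n$.

We integrate with respect to Lebesgue measure because the weights only need to be correct up to a constant factor. On a given cell, the minimizing action is the sign of the integral of $\hat g$.

Our upper bound for trees only uses partitions into dyadic cubes of volume at least $N^{-C}$. Over those partitions, Step 3 is a standard dynamic program once the cell integrals are available (cf. [10]).

We also analyze two classical rules that use no regression estimate. Let $\hat\mu(S)=n^{-1}\sum_iY_i\mathbb I\{X_i\in S\}$. Both rules label a cell $S$ by the sign of $\hat\mu(S)$ and break ties with a fair coin.

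- The *histogram rule* uses the uniform grid of side $h$.
- The *pruned tree rule* is a version of the rule of Scott and Nowak [11]. Among partitions $\mathcal S$ into dyadic cubes of volume at least $1/n$, it maximizes
$$\sum_{S\in\mathcal S}\big(|\hat\mu(S)|-\operatorname{pen}(S)\big),\qquad\operatorname{pen}(S)=4\sqrt{|S|/n}\,\log n.$$

The second rule uses none of the parameters of $\mathcal P$.

## IV. Theoretical Analysis

The analysis has two main steps. Section IV-A determines the loss of the best policy of a given size. Section IV-B adds the effect of learning from samples. The last two subsections treat majority votes and MDPs.

### A. Policy Approximation Error

**Definition 1.** The worst-case approximation error of a policy space is $\mathcal E(\Pi)=\sup_{\mathcal P}\inf_{\pi\in\Pi}L(\pi)$.

**Definition 2.** The *critical smoothness* is
$$\beta_c=\frac{2d}{d-1+\zeta(d+1)}.$$
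For $N\ge2$, let
$$e_N=\begin{cases}N^{-(1+\zeta)\beta/(d-\zeta\beta)}&\text{if }\beta<\beta_c,\\[2pt] N^{-2/(d-1)}(\log N)^{(d+1)/(d-1)}&\text{if }\beta=\beta_c\text{ and }0<\zeta<1,\\[2pt] N^{-2/(d-1)}&\text{otherwise.}\end{cases}$$

In the first case $\zeta\beta\le1$, so the denominator is positive. The two exponents agree at $\beta_c$. The following theorem is the main result.

**Theorem 1.** *For $N\ge2$, $\mathcal E(\Pi_N^{\rm tree})\asymp e_N$. The lower bound holds for all partitions into $N$ axis-parallel boxes.*

The proof is in Appendices B and C. Three features of the rate deserve comment.

First, the rate keeps improving beyond $\beta=1$ whenever $\zeta<1$. Informally, a cube of side $h$ in which $g$ crosses zero with slope $s$ costs about $sh^{d+1}$. The decision boundary of a smooth function can be arbitrarily long. However, the part of it where the slope is about $R^{\beta-1}$ has area of order at most $R^{\zeta\beta-1}$ (for $\zeta\beta\le1$). A tree can therefore resolve the short, steep part finely and the long, flat part coarsely. The unweighted $0/1$ disagreement with the optimal policy offers no such trade.

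Second, the margin exponent appears twice. It lowers the cost of mistakes through the factor $1+\zeta$, as in (1). It also lowers the dimension of the region that needs refinement from $d$ to $d-\zeta\beta$.

Third, above $\beta_c$ a single oblique hyperplane is already a worst case. Even with $\zeta=0$, every function of smoothness $2d/(d-1)$ is as easy for a tree as a linear one, up to a constant factor.

**Theorem 2.** *For $N\ge2$, $\mathcal E(\Pi_N^{\rm NN})\le Ce_N$. If $\zeta\beta<d$, then*
$$\mathcal E(\Pi_N^{\rm conv})\ge cN^{-(1+\zeta)\beta/(d-\zeta\beta)}.$$
*Consequently, all three policy spaces have error of order $e_N$ if $\beta<\beta_c$, and also if $\beta=\beta_c$ and $\zeta\in\{0,1\}$. These cases include every $\beta\le1$.*

The proof is in Appendices B and C. In this range, oblique splits and freely placed prototypes gain at most a constant factor over dyadic trees.

### B. Performance Loss of the Weighted Projection

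Write $\varepsilon_n=n^{-(1+\zeta)\beta/(2\beta+d)}$.

**Theorem 3.** *For every policy space $\Pi$ and every problem in $\mathcal P$, the weighted projection satisfies*
$$\mathbb E L(\hat\pi)\le3b^2\inf_{\pi\in\Pi}L(\pi)+C\varepsilon_n.$$
*If $\zeta\beta\le d$, every learning rule has worst-case expected loss at least $c\varepsilon_n$. Hence, for $\zeta\beta\le d$, the infimum over all learning rules with values in $\Pi_N^{\rm tree}$ satisfies*
$$\inf_{\hat\pi}\sup_{\mathcal P}\mathbb EL(\hat\pi)\asymp\varepsilon_n+e_N.$$
*The same holds for $\Pi_N^{\rm NN}$ in the cases listed at the end of Theorem 2.*

The proof is in Appendix D. The two terms do not interact: limiting the size adds only the approximation error.

For $\beta<\beta_c$, the smallest number of leaves or prototypes compatible with the minimax rate is therefore
$$N\asymp n^{(d-\zeta\beta)/(2\beta+d)}.$$
For $\beta>\beta_c$ and $\zeta\beta\le d$, the smallest number of leaves is of order $\varepsilon_n^{-(d-1)/2}$.

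### C. Performance Loss of Majority-Vote Rules

**Theorem 4.** *The following bounds hold uniformly over $\mathcal P$ for $n\ge2$.*

*(a) Suppose that $(1+\zeta)\beta<2$, or that $(1+\zeta)\beta=2$ and $\zeta\in\{0,1\}$. Then the histogram rule with $h=1/\lceil n^{1/(2\beta+d)}\rceil$ has expected loss at most $C\varepsilon_n$.*

*(b) The pruned tree rule has expected loss at most $C(\log n)^4\big(\varepsilon_n+n^{-2/(d+2)}\big)$.*

The proof is in Appendix D. With $\zeta=0$, the histogram classifier is thus minimax optimal up to $\beta=2$, although the histogram regression estimate is suboptimal for every $\beta>1$.

The pruned tree is optimal up to logarithms, without knowing $\beta$ or $\zeta$, whenever
$$\beta\,\big(d-2+\zeta(d+2)\big)\le2d.$$
For $d=2$ and $\zeta=0$, this covers all $\beta$.

The next result, also proved in Appendix D, shows what limits these rules. The weighted projection is not subject to either limit.

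**Proposition 5.** *(a) If $(1+\zeta)\beta>2$ and $\zeta\beta\le d$, no sequence of grid sizes gives the histogram rule worst-case expected loss $O(\varepsilon_n)$.*

*(b) If $\zeta\le1$, there is a problem in $\mathcal P$ on which majority vote over any fixed partition into dyadic cubes has expected loss at least $cn^{-2/(d+2)}$.*

### D. Discretized Policies for MDPs

Consider an MDP on $\mathcal X$ with finitely many actions, discount factor $\gamma<1$ and initial distribution $\mu_0$. Let $\mathrm{Loss}(\pi)=\int(V^*-V^\pi)\,d\mu_0$.

**Corollary 6.** *Suppose that each optimal action-value function $Q^*(\cdot,a)$ satisfies A1, and that $\mu_0$ and all transition distributions have densities at most $b$. Then some tree policy with at most $N$ leaves satisfies*
$$\mathrm{Loss}(\pi)\le\frac C{1-\gamma}N^{-\min\{\beta/d,\ 2/(d-1)\}}.$$
*Some policy that is constant on a uniform grid of $N$ cells satisfies the same bound with exponent $\min\{\beta,2\}/d$. Here $C$ also depends on the number of actions.*

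The proof is in Appendix B. No action-gap assumption is needed. By Theorem 1, the exponent for trees cannot be improved even when $\gamma=0$.

## V. Comparison with Other Work

The closest work is that of Binev, Cohen, Dahmen and DeVore [3], who also measure the approximation error of adaptive trees by the excess risk. They obtain the exponent $(1+\zeta)\beta/d$ for ordinary trees when $\beta\le1$, and for trees with hyperplanes in the leaves when $\beta\le2$. Their assumptions are weaker than ours, since they allow Besov smoothness and more general state distributions. Under A1–A3, Theorem 1 improves their exponent for ordinary trees and supplies the matching lower bound.

Kohler and Krzyżak [2] analyze histograms for $\beta\le1$. Scott and Nowak [11] assume a box-counting bound on the decision boundary and a noise condition. The term $n^{-2/(d+2)}$ in Theorem 4 is their rate for a boundary that the regression function crosses linearly. We need neither assumption. For regression, the saturation of single trees is real, and averaging over a forest is one way to overcome it [12].

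Xue and Kpotufe [4], Györfi and Weiss [5], and Kerem and Weiss [6] construct prototype rules with minimax or nearly minimax error. The last of these papers obtains further compression under an additional geometric margin condition. Theorems 2 and 3 give the optimal compression under the ordinary margin condition. Our prototypes may be arbitrary points of $\mathcal X$.

Classical discretization bounds for MDPs with Lipschitz data have order $N^{-1/d}$ [13], [14]. Munos and Moore [15] study refinement near the switching boundary empirically. Faster rates in this literature are usually derived from a gap or margin assumption [7], [8], [16].

Several of our ingredients have precedents.

- The weighted loss is used in [17] and [7]. The upper bound in Theorem 3 is a pointwise version of the Loss Distortion Lemma of [7], combined with the deviation bound of [1].
- Second-order losses for a linear gap appear in the study of auctions with limited communication [18].
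- In one dimension, the fact that a smooth gap has few significant sign changes is used for non-stationary bandits [19], [20].
- The boundedness of $f\mapsto|f|$ on Besov spaces of order below $1+1/p$ [21], [22] is an analytic relative of our counting lemma for $\zeta=0$.
- The local scale in Appendix B is a device of Fefferman and Phong [23], and refinement by thresholding goes back to Birman and Solomyak [24].

## VI. Conclusion and Future Work

We determined the loss of the best decision tree of a given size and showed that an action-gap-weighted projection attains it from data. A tree only needs to locate the sign changes that matter. It can therefore benefit from smoothness that it could not use in regression.

Some questions remain. For prototype rules and oblique trees, our bounds do not match above $\beta_c$, and they differ by a logarithmic factor at $\beta_c$ when $0<\zeta<1$. With more than two actions, we treated only $\zeta=0$. It would also be useful to know whether greedy tree induction with the weighted loss attains these orders.

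## Appendix A: Quoted Results

**Lemma 7** (Bernstein inequality; Theorem 6.12 of [25]). *Let $Z_1,\dots,Z_n$ be independent and centred, with $|Z_i|\le B$ and $\mathbb EZ_i^2\le\sigma^2$. For $z>0$,*
$$\mathbb P\Big\{\frac1n\sum_iZ_i\ge\sqrt{\frac{2\sigma^2z}n}+\frac{2Bz}{3n}\Big\}\le e^{-z}.$$

**Lemma 8** (Theorem 3.2 of [1]). *Under A1 and A2, the estimate $\hat g$ satisfies, for almost every $x\in\mathcal X$ and all $t>0$,*
$$\mathbb P\{|\hat g(x)-g(x)|\ge t\}\le C\exp\big(-cn^{2\beta/(2\beta+d)}t^2\big).$$

**Lemma 9** (Regularized distance; Chapter VI, Theorem 2 of [26], rescaled). *For a nonempty closed $F\subset\mathbb R^d$ there is a function $\Delta$, smooth outside $F$, with $c\operatorname{dist}(\cdot,F)\le\Delta\le\operatorname{dist}(\cdot,F)$. Outside $F$ it satisfies $|\partial^j\Delta|\le C_j\operatorname{dist}(\cdot,F)^{1-|j|}$ for every multi-index $j$.*

## Appendix B: Proofs of the Approximation Upper Bounds

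We first attach a local scale to each state and bound the variation of $g$ near its zeros at each scale (Lemma 10). We use this to count the cubes that contain a zero (Lemmas 11 and 12). The theorems then follow by refining those cubes.

Cubes are closed, axis-parallel and contained in $\mathcal X$. A *dyadic number* is an integer power of two. By A2 and A3,
$$|\{|g|\le t\}|\le Ct^\zeta.\tag{2}$$

### The local scale

Let $P_x$ be the Taylor polynomial of $g$ of degree $k$ at $x$, and let $J(x,s)=\max_{|j|\le k}|\partial^jg(x)|s^{|j|}$. Taylor's theorem gives a constant $C_1=C_1(d,\beta)\ge1$ such that, for $\|y-x\|_\infty\le s$ and $|j|\le k$,
$$|\partial^j(g-P_x)(y)|\le C_1Hs^{\beta-|j|},\qquad J(y,s)\le C_1\big(J(x,s)+Hs^\beta\big).\tag{3}$$

Fix $K\ge H$, with $K/H$ large enough in terms of $(d,\beta)$ for the two uses indicated below. Define
$$\rho(x)=\max_{|j|\le k}\big(|\partial^jg(x)|/K\big)^{1/(\beta-|j|)}\in[0,1].$$
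Then $J(x,s)\ge Ks^\beta$ for $s\le\rho(x)$, and $J(x,s)\le Ks^\beta$ exactly when $s\ge\rho(x)$. Also $|g|\le K\rho^\beta$.

Choose $\kappa\ge\sqrt d$ with $\kappa^{\beta-k}\ge2C_1$. If $s\ge\max\{\rho(x),\|x-y\|_\infty\}$, then (3) gives $J(y,\kappa s)\le2C_1\kappa^kKs^\beta\le K(\kappa s)^\beta$. Hence
$$\rho(y)\le\kappa\max\{\rho(x),\|x-y\|_\infty\}\qquad(x,y\in\mathcal X).\tag{4}$$

For dyadic $R\le1$, put
$$E_R=\{R/\kappa\le\rho\le2\kappa R\},\qquad w_R=|\{R/\kappa^2\le\rho\le2\kappa^2R\}|.$$
By (2), and because these bands have bounded overlap,
$$w_R\le CR^{\zeta\beta},\qquad\sum_Rw_R\le C.\tag{5}$$

**Lemma 10.** *If $\beta>1$, then for all dyadic $R\le1$ and all $u>0$,*
$$\int_{E_R\cap\{|g|\le u\}}|\nabla g|\,dx\le Cu\,w_R/R.$$

*Proof.* Let $R'=R/\kappa$. Tile $\mathcal X$ by cubes $W$ whose dyadic side lies in $(R'/(4\kappa),R'/(2\kappa)]$. Applying (4) in both directions shows that a tile meeting $E_R$ lies in the set that defines $w_R$. There are therefore at most $Cw_RR^{-d}$ such tiles. It suffices to bound the integral over one tile by $CuR^{d-1}$.

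On $E_R$ we have $|\nabla g|\le CR^{\beta-1}$, which settles the case $u\ge KR'^\beta$.

Suppose that $u<KR'^\beta$, and let $x\in E_R$ with $|g(x)|\le u$. Since $J(x,R')\ge KR'^\beta$, some partial derivative of an order $i\in\{1,\dots,k\}$ has absolute value at least $KR'^{\beta-i}$ at $x$.

Let $\mathcal V$ be the set of normalized vectors of $\{1,\dots,k+2\}^d$. No nonzero homogeneous polynomial of degree at most $k+1$ vanishes on $\mathcal V$. In particular, the product of a nonzero linear form and a nonzero form of degree $i$ does not. By compactness of the set of normalized pairs of forms, there is $c_1=c_1(d,k)>0$ such that some $e\in\mathcal V$ satisfies both
$$|\partial_eg(x)|\ge c_1|\nabla g(x)|,\qquad|\partial_e^ig(x)|\ge c_1KR'^{\beta-i}.\tag{6}$$

Fix $e\in\mathcal V$. Consider a chord of $W$ in direction $e$ that contains a point satisfying (6) for some $i$. Its length is at most $R'$. Let $f$ be the restriction of $g$ to the chord.

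If $f'$ had $k$ distinct zeros, Rolle's theorem would give a zero of each of $f',\dots,f^{(k)}$. The Hölder condition and repeated integration would then give $|f^{(i)}|\le d^kHR'^{\beta-i}$ for $1\le i\le k$. This contradicts (6) once $c_1K>d^kH$.

Thus $f$ has at most $k$ intervals of monotonicity, and $\int|f'|\,\mathbb I\{|f|\le u\}\le2ku$. Integrating over these chords, summing over $e\in\mathcal V$ and using the first inequality in (6) gives the bound $CuR^{d-1}$. ∎

### Counting cubes

Let $A(S)=\sup_S|g|$. In each cube $S$ that contains a zero of $g$, fix one zero $x_S$. If $S$ has side $h$, call it *steep at scale $R$* when $R$ is dyadic, $R\le\rho(x_S)<2R$ and $R\ge2\kappa h$. Call it *flat* if there is no such $R$. For $\beta\le1$ we have $\rho(x_S)=0$, so there are no steep cubes.

**Lemma 11 (Counting Lemma).** *Consider cubes of a common side $h$ with disjoint interiors, each containing a zero of $g$.*

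*(a) At most $Ch^{\zeta\beta-d}$ of them are flat, and these have $A(S)\le Ch^\beta$.*

*(b) Those that are steep at scale $R$ have $A(S)\le ChR^{\beta-1}$. For each $u>0$, at most $Ch^{1-d}w_R/R$ of them have $u/2<A(S)\le u$.*

*Proof.* (a) A flat cube has $\rho(x_S)<4\kappa h$. By (4), $\rho\le4\kappa^2h$ on it, so $|g|\le Ch^\beta$ on it. The count follows from (2).

(b) Write $x=x_S$ and $J=J(x,h)$. Since $h\le\rho(x)$ and $g(x)=0$,
$$Kh^\beta\le J\le Kh\rho(x)^{\beta-1}.$$
By (3), $A(S)\le2C_1J$, which proves the first claim.

Equivalence of norms on polynomials modulo constants, rescaled to $S$, gives $\int_S|\nabla P_x|\ge c_2h^{d-1}J$ with $c_2=c_2(d,k)$. By (3),
$$\int_S|\nabla(g-P_x)|\le\sqrt d\,C_1(H/K)\,h^{d-1}J.$$
For $K/H$ large, it follows that $\int_S|\nabla g|\ge ch^{d-1}A(S)$.

By (4) in both directions, $S\subset E_R$. A cube with $u/2<A(S)\le u$ therefore contributes at least $cuh^{d-1}$ to the integral in Lemma 10. This proves the count. ∎

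Put $p=(d-1)/(d+1)$. In the three cases of Definition 2, respectively, let $\Phi(\lambda)$ be
$$\lambda^{-(d-\zeta\beta)/(d+\beta)},\qquad\lambda^{-p}\log(1/\lambda),\qquad\lambda^{-p}.$$
Call a cube *$\lambda$-heavy* if it contains a zero of $g$ and $|S|A(S)>\lambda$.

**Lemma 12.** *Let $0<\lambda\le1/2$. Consider a family of $\lambda$-heavy cubes with dyadic sides, in which cubes of equal side have disjoint interiors. It has at most $C\Phi(\lambda)$ members.*

*Proof.* Define
$$\theta=\zeta\beta-1+(\beta-1)p=\frac{2d}{d+1}\Big(\frac\beta{\beta_c}-1\Big),$$
and note that $(d-\zeta\beta)/(d+\beta)=p-\theta/(d+\beta)$.

A heavy flat cube has side $h\ge c\lambda^{1/(d+\beta)}$. Summing Lemma 11(a) over such $h$ gives $C\lambda^{-(d-\zeta\beta)/(d+\beta)}$ if $\zeta\beta<d$, and at most $C\log(1/\lambda)$ otherwise. In either case this is at most $C\Phi(\lambda)$.

For steep cubes at scale $R$, let
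$$h_R=(\lambda R^{1-\beta})^{1/(d+1)}.\tag{7}$$
A heavy one of side $h$ satisfies $\lambda h^{-d}<A(S)\le ChR^{\beta-1}$. This requires $h\ge ch_R$ and leaves at most $C\log(2+h/h_R)$ dyadic ranges for $A(S)$. Since $R\ge h$, it also requires $R\ge c\lambda^{1/(d+\beta)}$. By Lemma 11(b), the number of heavy cubes at scale $R$ is at most
$$C\frac{w_R}R\sum_{h\ge ch_R}h^{1-d}\log\Big(2+\frac h{h_R}\Big)\le C\lambda^{-p}\,w_RR^{(\beta-1)p-1}\le C\lambda^{-p}R^\theta.\tag{8}$$

Sum over dyadic $R\in[c\lambda^{1/(d+\beta)},1]$. The sum is geometric if $\theta\ne0$ and has $O(\log(1/\lambda))$ terms if $\theta=0$. This gives $C\Phi(\lambda)$, except when $\theta=0$ and $\zeta\in\{0,1\}$.

If $\theta=0$ and $\zeta=0$, the middle expression in (8) is $C\lambda^{-p}w_R$, which is summable by (5). If $\theta=0$ and $\zeta=1$, then $\beta=1$ and there are no steep cubes. ∎

### The upper bounds

For bounded $N$ the upper bounds are trivial, since $L\le1$. For large $N$ take $\lambda=Me_N/N$. By choosing the constant $M$ large, we can make $\Phi(\lambda)/N$ as small a constant as we wish.

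*Proof of the upper bound in Theorem 1.* Starting from $\mathcal X$, split every $\lambda$-heavy dyadic cube into its $2^d$ children. Each such split consists of binary axis-parallel splits. By Lemma 12, the process stops with at most $1+C\Phi(\lambda)\le N$ leaves.

A leaf without a zero has $\ell(S)=0$. Any other leaf has $\ell(S)\le b\lambda$. The total loss is at most $bN\lambda\le Ce_N$. ∎

*Proof of the upper bound in Theorem 2.* Let $B(x,s)$ be the closed Euclidean ball intersected with $\mathcal X$. Call $(x,s)$ heavy if $B(x,s)$ contains a zero of $g$ and $s^dA(B(x,s))>\lambda$. Let
$$\tau(x)=\min\big\{1,\ \inf\{s:(x,s)\text{ is heavy}\}\big\}.$$
If $(x,s)$ is heavy, so is $(y,s+|x-y|)$. Hence $\tau$ is 1-Lipschitz. Also $\tau\ge\lambda^{1/d}$, since $|g|\le1$.

Choose a maximal set of prototypes satisfying $|x_i-x_j|\ge\frac14\max\{\tau(x_i),\tau(x_j)\}$ for $i\ne j$. By maximality and the Lipschitz property, every $x$ is within $\tau(x)/3$ of some prototype. Its nearest prototype $x_j$ then satisfies $|x-x_j|\le\tau(x_j)/2$. The pair $(x_j,\tau(x_j)/2)$ is not heavy, so the cell of $x_j$ costs at most $C\lambda$ under its best label.

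It remains to count the prototypes. At most $C$ of them have $\tau(x_j)\ge1/8$. For each of the others, $(x_j,2\tau(x_j))$ is heavy. Its ball lies in a cube of dyadic side $h\in[4\tau(x_j),8\tau(x_j))$, and that cube is $\lambda$-heavy.

Prototypes with the same $h$ are $h/32$-separated, so each of their cubes meets a bounded number of the others. The cubes therefore split into a bounded number of families to which Lemma 12 applies. There are at most $C+C\Phi(\lambda)\le N$ prototypes, and the loss is at most $CN\lambda$. ∎

For the uniform grid of side $h$, summing Lemma 11 over dyadic ranges of $A(S)$ gives
$$\sum_S\ell(S)\le Ch^{(1+\zeta)\beta}+Ch^2\sum_{h\le R\le1}w_RR^{\beta-2},\tag{9}$$
where the last sum is absent if $\beta\le1$. By (5), the right side is at most $Ch^{\min\{(1+\zeta)\beta,\,2\}}$, unless $(1+\zeta)\beta=2$ and $0<\zeta<1$.

*Proof of Corollary 6.* Let $l^\pi(x)=V^*(x)-Q^*(x,\pi(x))$. Iterating the identity $V^*-V^\pi=l^\pi+\gamma P^\pi(V^*-V^\pi)$ and using the density bound gives
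$$\mathrm{Loss}(\pi)\le\frac b{1-\gamma}\int l^\pi\,dx.$$

On a cell $S$, choose the action $a$ that maximizes $\int_SQ^*(x,a)\,dx$. Then
$$\int_Sl^\pi\le\sum_{a'}\int_S\big(Q^*(\cdot,a')-Q^*(\cdot,a)\big)_+.$$
By the choice of $a$, each summand is $\ell(S)$ for the corresponding difference, under Lebesgue measure. With $\zeta=0$, Lemmas 10–12 use only A1, so they apply to every such difference. For trees, split a cube whenever it is heavy for some pair of actions. For grids, use (9). ∎

## Appendix C: Proofs of the Approximation Lower Bounds

Throughout, $\nu$ is uniform. The constant $c_0\le1/4$ is small enough that A1 holds and $|g|\le1/2$. Functions are multiplied by a smooth cutoff that equals one on $\mathcal X$.

### Convex cells

Let $D=d-\zeta\beta\ge0$. Take a compact $F\subset[1/4,3/4]^d$ whose largest $s$-separated subsets have $\asymp s^{-D}$ points for $0<s\le1$. A product of symmetric Cantor sets works; it is a cube if $D=d$ and a point if $D=0$. The $s$-neighbourhood of $F$ has volume $\asymp s^{\zeta\beta}$. Let $\Delta$ be given by Lemma 9.

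Fix two functions.

- The function $\chi$ is smooth and nondecreasing, equals $1$ on $[0,1]$, and equals $s^\beta$ for $s\ge2$.
- The function $\varphi$ is radial and nonincreasing in $|x|$. It equals $2$ for $|x|\le1/32$ and $0$ for $|x|\ge1/8$. Near the sphere $|x|=1/16$ it equals $1+\operatorname{sgn}(v)|v|^{\min\{\beta,1\}}$, where $v=1/16-|x|$. It is smooth elsewhere.

For $h\le1/4$, choose $h$-separated points $z_1,\dots,z_m\in F$ with $m\asymp h^{-D}$. For $\sigma\in\{0,1\}^m$, define
$$g_\sigma(x)=c_0h^\beta\Big[\sum_i\sigma_i\varphi\Big(\frac{x-z_i}h\Big)-\chi\Big(\frac{\Delta(x)}h\Big)\Big].\tag{10}$$

*Smoothness.* The bumps have disjoint supports and satisfy A1 by scaling. The derivatives of $h^\beta\chi(\Delta/h)$ of order $i\le k+1$ are $O(\delta^{\beta-i})$, where $\delta=h+\operatorname{dist}(\cdot,F)$. The Hölder condition follows from the bound of order $k+1$ when $|x-y|\le\delta(x)/2$, and from the bound of order $k$ otherwise.

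*Action-gap.* If $t\ge c_0h^\beta/2$, the set $\{|g_\sigma|\le t\}$ lies within $Ct^{1/\beta}$ of $F$, so its volume is at most $Ct^\zeta$. For smaller $t$ it lies inside the bumps, and its volume is at most
$$Cmh^d(t/h^\beta)^{\max\{1,1/\beta\}}\le Ct^\zeta.$$

Call the ball $B_i$ of radius $h/32$ around $z_i$ a *core*. On it, $g_\sigma=(2\sigma_i-1)c_0h^\beta$. On the disjoint *shells* $\{h/8<|x-z_i|<h/2\}$, we have $g_\sigma=-c_0h^\beta$.

*Proof of the lower bound in Theorem 2.* Take all $\sigma_i=1$, and choose $h\asymp N^{-1/D}$ so that $m\ge2N$.

Suppose that a convex cell $S$ meets $B_i$ and another core. Then it contains a point $y$ with $|y-z_i|\ge h/2$. Put $t=h/(4|y-z_i|)\le1/2$. The map $x\mapsto x+t(y-x)$ sends $S\cap B_i$ into the part of $S$ that lies in the $i$th shell, and it reduces volume by a factor of at most $2^d$. Thus the core volume in $S$ is at most $2^d$ times the shell volume in $S$.

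Let $\pi\in\Pi_N^{\rm conv}$, and divide the total core volume $m|B_1|$ into three parts.

- The part labelled $-1$ has volume at most $L(\pi)/(c_0h^\beta)$.
- The part in cells labelled $+1$ that meet only one core has volume at most $N|B_1|$.
- The part in the other cells labelled $+1$ has volume at most $2^dL(\pi)/(c_0h^\beta)$.

It follows that $L(\pi)\ge cmh^{d+\beta}\ge ch^{(1+\zeta)\beta}$, as claimed. ∎

### Boxes

Write $\Sigma(x)=x_1+\dots+x_d$.

**Lemma 13.** *Let $\pi$ be constant on the boxes of a partition. Let $S$ be a cube with centre $z$ and side $h$ whose interior contains no corner of a box. Suppose that on $S$ either $g$ or $-g$ has the sign of $\Sigma(x-z)$, and that $|g(x)|\ge s|\Sigma(x-z)|$. Then $\pi$ loses at least $csh^{d+1}$ on $S$.*

*Proof.* For each box there is a coordinate in which neither of its endpoints lies in the open projection of $S$; otherwise one of its corners would be inside $S$. In the interior of $S$, the indicator of the box does not depend on that coordinate. Hence
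$$\sum_{\omega\in\{0,1\}^d}(-1)^{|\omega|}\pi(x+h\omega/4)=0$$
for almost every $x\in U=z+[-h/(6d),-h/(12d)]^d$.

At these $2^d$ points, $\Sigma(\cdot-z)$ is at most $-h/12$ for $\omega=0$ and at least $h/12$ otherwise. The same alternating sum for $\operatorname{sgn}g$ therefore equals $\pm2$. So $\pi$ errs at one of the points, where the gap is at least $sh/12$. The $2^d$ translates of $U$ are disjoint, and integrating over $U$ proves the claim. ∎

*Proof of the lower bound in Theorem 1.* The case $\beta<\beta_c$ follows from Theorem 2.

If $\beta\ge\beta_c$, then $\zeta\le1$, so $g=c_0(\Sigma(x)-d/2)$ defines a problem in $\mathcal P$. There are at least $ch^{1-d}$ disjoint cubes of side $h$ centred on its zero set. Choose $h\asymp N^{-1/(d-1)}$ so that there are at least $2^{d+1}N$ of them. The boxes have at most $2^dN$ corners, so at least half of these cubes contain none. Lemma 13 gives a loss of at least $ch^2\asymp N^{-2/(d-1)}$.

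It remains to treat $\beta=\beta_c$ with $0<\zeta<1$. In this case $\beta>1$ and $0<\zeta\beta<1$. We place oblique boundaries at many scales at once.

Let $\psi$ be the sine function rescaled to have period two. Fix a small constant $R_0\le1/2$, and let $\lambda$ be small. To each dyadic $R\in[\lambda^{1/(2d+2\beta)},R_0]$ assign a slab
$$a_R\le x_1\le a_R+R\lceil R^{\zeta\beta-1}\rceil.$$
Place the slabs consecutively, starting at $x_1=0$. Their total width $w$ is at most $1/2$ if $R_0$ is small. On the slab of scale $R$, set
$$g(x)=c_0R^\beta\,\Big|\psi\Big(\frac{x_1-a_R}R\Big)\Big|^\beta\,\psi\Big(\frac{\Sigma(x)}R\Big).$$
For $x_1\ge w$ set $g(x)=c_0(x_1-w)^\beta$, and for $x_1\le0$ set $g=0$.

*Smoothness.* Between consecutive zeros of the factor $\psi((x_1-a_R)/R)$, the function satisfies A1 uniformly in $R$, by scaling. Its derivatives up to order $k$ vanish at those zeros. Gluing the pieces therefore at most doubles the Hölder constant.

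*Action-gap.* Fix $\zeta'\in(\zeta,1/\beta)$. Since $1/R$ is an even integer and $d\ge2$, the two $\psi$-factors are independent under the uniform distribution on a slab. Both $|\psi|^{-\zeta'\beta}$ and $|\psi|^{-\zeta'}$ are integrable over a period. For $t\le1$, Markov's inequality gives
$$|\{|g|\le t\}|\le Ct^{1/\beta}+C\sum_RR^{\zeta\beta}\min\{1,(t/R^\beta)^{\zeta'}\}\le Ct^\zeta.$$

*Loss.* Take $h_R$ as in (7). Then $h_R/R\le\lambda^{1/(2d+2)}$, which is small. In the slab of scale $R$, consider cubes of side $h_R$ that are centred on the hyperplanes $\Sigma(x)\in R\mathbb Z$ and lie where $|\psi((x_1-a_R)/R)|\ge1/2$.

There are at least $cR^{\zeta\beta}h_R^{1-d}$ grid positions for the first $d-1$ coordinates, and at least $c/R$ positions for the last. This gives $c\lambda^{-p}R^\theta=c\lambda^{-p}$ disjoint cubes. By Lemma 13, each one without a corner costs at least $cR^{\beta-1}h_R^{d+1}=c\lambda$.

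Over all scales there are at least $c\lambda^{-p}\log(1/\lambda)$ cubes. Choose $\lambda\asymp(\log N/N)^{1/p}$ so that this is at least $2^{d+1}N$. The loss is then at least $cN\lambda\asymp e_N$. ∎

## Appendix D: Proofs of the Statistical Results

Let $h_n=n^{-1/(2\beta+d)}$, so that $\varepsilon_n=h_n^{(1+\zeta)\beta}$. In our range of $\zeta$ we have $\varepsilon_n\ge1/n$.

*Proof of Theorem 3.* Let $L_0$ be the loss with $\nu$ replaced by Lebesgue measure. Put $\xi=|\hat g-g|$ and $Z=\int\xi\,\mathbb I\{|g|\le2\xi\}\,dx$.

Where $|g|>2\xi$, the functions $g$ and $\hat g$ have the same sign and $|g|/2\le|\hat g|\le3|g|/2$. Elsewhere $|g|\le2\xi$ and $|\hat g|\le3\xi$. For every $\pi$, therefore,
$$L_0(\pi)\le2\hat L(\pi)+2Z,\qquad\hat L(\pi)\le\tfrac32L_0(\pi)+3Z.$$
Together with the definition of $\hat\pi$, these give $L_0(\hat\pi)\le3\inf_\Pi L_0+8Z+2/n$.

By Lemma 8 and (2),
$$\mathbb EZ\le Ch_n^\beta\int\exp\big(-cg^2/h_n^{2\beta}\big)\,dx\le C\varepsilon_n.$$
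Since $L\le bL_0$ and $L_0\le bL$, the first claim follows.

For the lower bound, use (10) with $h=ch_n$ and a uniformly random $\sigma$. Changing one $\sigma_i$ changes the law of the sample by a Kullback–Leibler divergence of at most $Cnh^{2\beta+d}$. This is at most $1/2$ for small $c$, so by Pinsker's inequality the total variation distance is at most $1/2$. At each point of each core, any learning rule then errs with probability at least $1/4$. Its expected loss is at least $cmh^{d+\beta}\ge c\varepsilon_n$.

A rule with values in $\Pi$ also has worst-case loss at least $\mathcal E(\Pi)$. The remaining claims follow from Theorems 1 and 2. ∎

*Proof of Theorem 4.* Write $\mu(S)=\int_Sg\,d\nu$.

(a) Let $t_S=|\mu(S)|/\nu(S)$. A cell costs $\ell(S)$, plus $|\mu(S)|$ if its vote has the wrong sign. By Lemma 7, the latter has probability at most $\exp(-n\nu(S)t_S^2/8)$. By (9), $\sum_S\ell(S)\le C\varepsilon_n$. This also covers the extra cost of the cells with $|\mu(S)|\le\ell(S)$.

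Any other cell has $\int_S|g|\,d\nu=|\mu(S)|+2\ell(S)\le3|\mu(S)|$. So $|g|\le6t_S$ on at least half of its mass. By A3, those among these cells with $t_S\le t$ have total mass at most $Ct^\zeta$. Their expected extra cost is at most
$$C\sum_{t\text{ dyadic}}t^{1+\zeta}e^{-cnh^dt^2}\le C(nh^d)^{-(1+\zeta)/2}\le C\varepsilon_n.$$

(b) We may assume that $n$ is large. There are at most $2n$ admissible cubes. Lemma 7 with $z=2\log n$ shows that, with probability at least $1-4/n$, all of them satisfy $|\hat\mu(S)-\mu(S)|\le\operatorname{pen}(S)$.

On this event, $\int\hat\pi g\,d\nu$ is at least the maximized criterion. For every admissible partition $\mathcal S$, that criterion is at least $\sum_{S\in\mathcal S}(|\mu(S)|-2\operatorname{pen}(S))$. Since $2L(\pi)=\int(|g|-\pi g)\,d\nu$, we get
$$L(\hat\pi)\le\sum_{S\in\mathcal S}\big(\ell(S)+\operatorname{pen}(S)\big).$$

Construct $\mathcal S$ by splitting a dyadic cube of side $h$ whenever it contains a zero and $A(S)>(2^d/(nh^d))^{1/2}$. Since $A\le1$, this partition is admissible. Every leaf has $\ell(S)\le C\sqrt{|S|/n}$. Charging each leaf to its parent gives
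$$L(\hat\pi)\le C(\log n)\,n^{-1/2}\Big(1+\sum_{S\text{ split}}|S|^{1/2}\Big).\tag{11}$$

A flat cube that is split has $h\ge ch_n$. By Lemma 11(a), the flat cubes of side $h$ contribute at most $Cn^{-1/2}h^{\zeta\beta-d/2}$ to $n^{-1/2}\sum|S|^{1/2}$. This is a power of $h$, so it is largest at an end of the range $[ch_n,1]$. It is therefore at most $C(\varepsilon_n+n^{-1/2})$.

A cube that is split and is steep at scale $R$ has $h\ge c\tilde h_R$, where $\tilde h_R=(nR^{2\beta-2})^{-1/(d+2)}$. Since $R\ge h$, this forces $R\ge ch_n$. The value $A(S)$ lies in one of $O(\log n)$ dyadic ranges. By Lemma 11(b) and $d\ge2$, each choice of $h$, $R$ and range contributes at most
$$Cn^{-1/2}R^{\zeta\beta-1}h^{1-d/2}\le Cn^{-1/2}R^{\zeta\beta-1}\tilde h_R^{\,1-d/2}.$$
The right side is a power of $R$. It equals $C\varepsilon_n$ at $R=h_n$ and $Cn^{-2/(d+2)}$ at $R=1$. There are $O(\log^3n)$ choices, and $n^{-1/2}\le n^{-2/(d+2)}$, so (11) gives the result. ∎

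*Proof of Proposition 5.* Let $\nu$ be uniform. We first note that if a fixed cell satisf$\text{ies}$ $n|S|A(S)^2\le1/8$, its vote takes each value with probability at least $1/4$. Indeed, the vote is fair if $g$ is replaced by zero on $S$. The Kullback–Leibler divergence between the two sample laws is at most $n\int_Sg^2\le1/8$, and Pinsker's inequality applies.

(b) Take $g=c_0(x_1-x_2)$ and a dyadic $h\asymp n^{-1/(d+2)}$ with $nh^{d+2}\le1/8$. There are $h^{1-d}$ dyadic cubes of side $h$ centred on $\{x_1=x_2\}$. Each is either contained in a cell or is a union of cells.

In the first case the cube receives a single label. In the second, the observation above applies to all of its cells. Either way its expected cost is at least $ch^{d+1}$, and the total is at least $ch^2$.

(a) Here $\zeta\le1$, and the same $g$ shows that a grid of side $h$ has worst-case loss at least $ch^2$. A loss of $O(\varepsilon_n)$ therefore requires $h=o(h_n)$. In that case
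$$s=\min\{1/4,\ (nh^d)^{-1/(2\beta)}\}$$
satisfies $s/h_n\to\infty$.

Use (10) at scale $s$ with $\sigma=0$. For large $n$, every grid cell that meets the $s/2$-neighbourhood of $F$ has $g=-c_0s^\beta$ throughout. By the observation above, it is labelled wrongly with probability at least $1/4$. These cells have total volume at least $cs^{\zeta\beta}$. The expected loss is at least $cs^{(1+\zeta)\beta}$, which is not $O(\varepsilon_n)$. ∎
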